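# Robust regression with infinite-variance covariates: Sharp limits of convex losses under label outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study ridge-regularised M-estimators on Gaussian scale mixture covariates of tail index $2a<2$, as $n,d\to\infty$ at fixed $\alpha=n/d$. For a linear teacher, Adomaityte, Defilippis, Loureiro and Sicuro predict a squared error of order $\alpha^{-1/a}$, faster than the Gaussian rate $\alpha^{-1}$. We prove that the effect reverses when a fixed fraction $\epsilon\in(0,1/3]$ of the labels is generated with a wrong slope, as in the outlier model of their paper.

For noise of bounded density and finite variance, and large $\alpha$, the squared angle to the teacher is at least of order $\alpha^{-(2a-1)/(a^2+(1-a)^2)}$ if $1/2<a<1$, and $(\ln\alpha)^{-2}$ if $a=1/2$. If $a<1/2$, it stays above a constant multiple of $\epsilon^{1/(1-a)}$. These bounds hold simultaneously for all convex losses and all positive ridge strengths, so both may be chosen from the data. The Huber loss attains them up to constants if the outliers do not systematically shrink the slope. A linear programme that uses the norms of the covariates retains the rate $\alpha^{-1/a}$.

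Under the same condition on the outliers, we characterise the scale distributions for which these M-estimators can be consistent. We also give an example in which more data increases the error, however the loss and the ridge are tuned.

## 1 Introduction

Suppose that a vector $\beta_\star\in\mathbb R^d$ is to be recovered from $n$ independent pairs $(x_i,y_i)$, where $y_i$ depends on $x_i$ through $\beta_\star^\top x_i$. A standard approach is to compute

$$
\hat\beta\in\operatorname*{argmin}_{\beta\in\mathbb R^d}\ \sum_{i=1}^n\rho(y_i-\beta^\top x_i)+\frac\lambda2\|\beta\|^2,\qquad \lambda\ge0, \tag{1}
$$

for a convex loss $\rho:\mathbb R\to\mathbb R$. When some labels are unreliable, the usual choice is the Huber loss $\rho_\delta$ [2], defined by $\rho_\delta(0)=0$ and $\rho_\delta'(t)=\max\{-\delta,\min\{\delta,t\}\}$.

Adomaityte, Defilippis, Loureiro and Sicuro [1] analysed (1) by the replica method for covariates whose moments need not exist. Two of their conclusions concern large $\alpha=n/d$.

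First, for a linear teacher with finite-variance noise and covariates of tail index $2a<2$, the error $d^{-1}\|\hat\beta-\beta_\star\|^2$ of the square and Huber losses decays as $\alpha^{-1/a}$ [1, Result 2.5]. Second, for a general teacher and any convex loss, the angle between $\hat\beta$ and $\beta_\star$ tends to zero [1, Result 2.4 and Appendix B].

We ask whether these conclusions hold in the presence of outliers, given complete freedom to choose the loss.

**Heavy-tailed data and outliers —** We use the covariates of [1] and the outlier model of [1, Appendix B.2], which originates in [3]:

$$
x_i=\sigma_iz_i,\quad z_i\sim\mathcal N(0,I_d/d),\quad \sigma_i\sim\varrho,\qquad y_i=\vartheta_i\,\beta_\star^\top x_i+\eta_i. \tag{2}
$$

A sample is an *inlier* if $\vartheta_i=1$ and an *outlier* otherwise. For example, $\vartheta_i=0$ replaces the label by pure noise, and $\vartheta_i=-1$ flips the signal. Outliers occur with probability $\epsilon$, independently of the covariates. There is no adversary.

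| | $0<a<\frac12$ | $a=\frac12$ (Cauchy) | $\frac12<a<1$ |
|---|---|---|---|
| No outliers, predicted in [1] | $\alpha^{-1/a}$ | $\alpha^{-2}$ | $\alpha^{-1/a}$ |
| Outliers, best estimator (1) | $\epsilon^{\frac1{1-a}}$ | $\dfrac{\epsilon^2}{(1+\ln(\epsilon\alpha))^2}$ | $(\epsilon\alpha^{1-2a})^{\frac1{a^2+(1-a)^2}}$ |
| Outliers, estimator (6) | $O(\alpha^{-1/a})$ | $O(\alpha^{-2})$ | $O(\alpha^{-1/a})$ |

*Table 1. Order of the squared error when $\mathbb P(\sigma>t)\asymp t^{-2a}$, $\alpha$ is large and $\alpha^{1-1/a}\le\epsilon\le1/3$. The second row is a lower bound for every outlier law in Assumption 2.1. It is attained under the conditions of Result 2.6.*

**Main contributions —**

- We prove the lower bound in the second row of Table 1. It holds for the angle, on a single event that covers all convex losses and all positive ridge strengths. For $a<1/2$ it disproves the vanishing-angle prediction of [1].
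- We show that the Huber loss matches the bound, jointly in $\alpha$ and $\epsilon$, if the outliers do not systematically shrink the slope. For $a<1/2$ and small $\epsilon$ this condition is unnecessary.
- We show that the obstruction is specific to the form (1). Least absolute deviations on the $O(d)$ samples of largest norm, after normalising them, has error $O(\alpha^{-1/a})$.
- For general $\varrho$ and non-shrinking outliers, we give a necessary and sufficient condition for consistency, and a learning curve with a rise that no tuning removes.

**Related works —** Exact asymptotics for (1) are known for Gaussian designs [4, 5] and for elliptical designs under moment conditions [6]. Recent work treats infinite-variance noise [7], heteroscedastic noise [8] and entrywise heavy-tailed covariates [9]. For Gaussian covariates, Vilucchio et al. [3] showed that the outliers in (2) can bias the *length* of the estimator. Our bounds concern its *direction*, which rescaling cannot correct. In fixed dimension, Li and Duan [10] showed that convex losses recover the direction for elliptical designs under integrability conditions.

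Lower bounds over classes of convex losses appear in [11, 12] for Gaussian designs. Compton and Schramm [13] give one for planted regression. In these results the loss is chosen independently of the sample to which it is applied.

That heavy-tailed regressors can accelerate M-estimation is known from time series [14]. Heavier covariate tails also improve the minimax rate under response contamination [15]. On the other hand, monotone M-estimators are classically known to break down at leverage points [16, 17]. The usual remedies weight or filter the covariates [18, 19]. To our knowledge, these works do not determine the best rate achievable by (1) under random outliers and infinite-variance covariates.

Our estimator (6) combines known ideas: leverage weights [18], $\ell_1$ decoding [20], and normalisation before $\ell_1$ regression [21]. The proof of the lower bound uses a restricted isometry property over sets of small weighted size, a notion from [22].

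## 2 High-dimensional bounds

Fix a constant $K\ge1$.

**Assumption 2.1 (Data).** The samples follow (2), with $\|\beta_\star\|^2=d$ and $\varrho$ a probability law on $(0,\infty)$. The variables $\sigma,z,\vartheta,\eta$ are independent. The noise $\eta$ has a density bounded by $K$, and $\mathbb E\eta^2\le K$. The outlier probability $\epsilon=\mathbb P(\vartheta\ne1)$ lies in $(0,1/3]$, and $K^{-1}\le|\vartheta-1|\le K$ whenever $\vartheta\neq1$.

**Assumption 2.2 (Proportional regime).** We let $n,d\to\infty$ with $n/d\to\alpha>1$, keeping the laws of $\sigma,\vartheta,\eta$ fixed. "With high probability" (w.h.p.) means with probability tending to one in this limit.

**Assumption 2.3 (Tail).** For some $a\in(0,1)$ and all $t\ge1$,
$$K^{-1}t^{-2a}\le\mathbb P(\sigma>t)\le Kt^{-2a}.$$

The last assumption covers the infinite-variance inverse-gamma and Pareto families of [1], and their mixtures with a Gaussian component.

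The lower bound uses only one property of convex losses: a larger residual receives a score at least as large.

**Definition 2.4 (Monotone solution).** Write $e_i=y_i-\beta^\top x_i$. A vector $\psi\in\mathbb R^n$ is *ordered like the residuals* if $e_i<e_j$ implies $\psi_i\le\psi_j$. A vector $\beta\ne0$ is a *monotone solution* if some nonzero $\psi$, ordered like its residuals, satisfies
$$\sum_{i=1}^n\psi_ix_i\in\mathbb R\beta .$$

A minimiser of (1) satisfies $\sum_i\psi_ix_i=\lambda\hat\beta$ with $\psi_i\in\partial\rho(e_i)$. Hence every nonzero minimiser is a monotone solution when $\lambda>0$.

The same holds almost surely when $\lambda=0$, $n>d+1$ and $\rho$ has at most one minimiser. In that case $\psi=0$ would force all residuals to be equal, whereas the points $(x_i,y_i)$ are in general position.

Let $\angle(\beta,\beta_\star)\in[0,\pi/2]$ be the angle between the lines spanned by the two vectors. Then
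$$d^{-1}\|\beta-\beta_\star\|^2\ge\sin^2\angle(\beta,\beta_\star).$$
For $\alpha^{1-1/a}\le\epsilon\le1/3$, define

$$
R(\alpha,\epsilon)=\begin{cases}
\epsilon^{1/(1-a)}, & 0<a<1/2,\\[2pt]
\epsilon^2/(1+\ln(\epsilon\alpha))^2, & a=1/2,\\[2pt]
(\epsilon\,\alpha^{1-2a})^{1/(a^2+(1-a)^2)}, & 1/2<a<1.
\end{cases} \tag{3}
$$

In the next three results, the positive constants $c,C,\alpha_0,\epsilon_0$ depend only on $a$ and $K$.

**Result 2.5 (Lower bound for all convex losses).** *Under Assumptions 2.1–2.3, let $\epsilon\ge\alpha^{1-1/a}$. Then w.h.p. every monotone solution $\beta$ satisfies*

$$
\sin^2\angle(\beta,\beta_\star)\ge c\,R(\alpha,\epsilon). \tag{4}
$$

The zero vector has error one. So, taking $c\le1$, all the estimators (1) just described have error at least $cR$ on the same event. The bound therefore applies after cross-validation, after estimating a scale parameter, and after learning the loss itself. It even applies if $\rho$ and $\lambda$ are selected with knowledge of $\beta_\star$.

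A ridge penalty can cancel a bias that lengthens the estimator, but not one that shortens it [3]. Accordingly, we call the outliers *non-shrinking* if

$$
\mathbb P(\vartheta>1+t)\ge\mathbb P(\vartheta<1-t)\qquad\text{for all }t>0. \tag{5}
$$

This holds if $\vartheta-1$ is symmetric or if $\vartheta\ge1$. Below, the *Huber estimator* is any minimiser of (1) with $\rho=\rho_\delta$ and $\delta=4\sqrt K$.

**Result 2.6 (The Huber loss attains the bound).** *Under Assumptions 2.1–2.3, let $\alpha\ge\alpha_0$ and $\epsilon\ge\alpha^{1-1/a}$. Suppose that either*

*(a) condition (5) holds, or*

*(b) $a<1/2$ and $\epsilon\le\epsilon_0$.*

*Then, for a deterministic $\lambda\ge0$, the Huber estimator satisfies w.h.p.*
$$d^{-1}\|\hat\beta-\beta_\star\|^2\le C\,R(\alpha,\epsilon).$$
*One can take $\lambda=0$ in case (b), and in case (a) if $\vartheta-1$ is symmetric. The bound remains valid if the actual outlier probability is any number in $[0,\epsilon]$.*

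The fast rate can be restored by leaving the class (1). Let $\mathcal I$ index the $k$ samples with largest $\|x_i\|$, and set

$$
\tilde\beta\in\operatorname*{argmin}_\beta\sum_{i\in\mathcal I}\frac{|y_i-\beta^\top x_i|}{\|x_i\|}. \tag{6}
$$

**Result 2.7 (Recovering the fast rate).** *There is an absolute integer $k_0$ such that, under Assumptions 2.1–2.3, with $k=k_0d$ and $\alpha\ge\alpha_0$, w.h.p.*
$$d^{-1}\|\tilde\beta-\beta_\star\|^2\le C\alpha^{-1/a}.$$

Results 2.5 and 2.6 follow from two bounds valid for arbitrary $\varrho$. These are proved in Appendices B and C and evaluated in Appendix D. Result 2.7 is proved in Appendix E. None of the proofs uses the replica equations.

## 3 Discussion

### 3.1 The origin of the exponent

The following informal balance explains (3).

An estimator with squared error $r^2$ can interpolate about $r^2d$ of the high-leverage outliers. At best it fits those above the scale $S$ given by
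$$\epsilon\alpha S^{-2a}\approx r^2 .$$
A comparable number of outliers at that scale keep large residuals. Normalise the score to be one at these residuals. The corresponding covariates are nearly orthogonal, so their contributions to the gradient in $\beta/\sqrt d$ cannot cancel. Their sum has norm about $d\,rS$.

By monotonicity, samples with smaller residuals have scores of size at most one. The restoring force they can supply is therefore at most of order
$$n\,\mathbb E\big[\sigma\min\{1,r\sigma\};\ \sigma\le\alpha^{1/(2a)}\big].$$
For $r\ge\alpha^{-1/(2a)}$, this is about $d\,\alpha r^{2a-1}$ if $a>1/2$, and about $d\,\alpha^{1/(2a)}$ if $a<1/2$.

Equating the two forces gives (3). For $a<1/2$ both are proportional to $\alpha^{1/(2a)}$, so the sample size cancels.

### 3.2 Consequences for heavy-tailed regression

**Convergence rates —** For fixed $\epsilon$ and $1/2<a<1$, the decay exponent in (3) is
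$$\frac{a^2-(1-a)^2}{a^2+(1-a)^2}<1<\frac1a .$$
At $a=2/3$, for example, an arbitrarily small fixed fraction of outliers changes $\alpha^{-3/2}$ into, at best, $\alpha^{-3/5}$. Heavier tails improve the rate without outliers and worsen it with them.

**How many outliers the fast rate tolerates —** The ratio $R/\alpha^{-1/a}$ is an increasing, unbounded function of $\epsilon\alpha^{1/a-1}$, and equals one when that quantity equals one. Thus, for non-shrinking outliers, the class (1) achieves the rate $\alpha^{-1/a}$ if and only if $\epsilon=O(\alpha^{1-1/a})$.

**The limiting angle —** Model (2) satisfies the assumptions of [1, Result 2.4]. For $a<1/2$, Result 2.5 shows that the large-$\alpha$ limit of the angle stated there fails for every convex loss with $\lambda>0$. That limit is derived in [1, Appendix B] by assuming that the conjugate order parameters are $O(\alpha)$. We do not contradict the fixed-point equations themselves, or the rates of [1] for labels without outliers.

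### 3.3 Scope

Our upper bounds hold in probability. The lower bound also bounds the expected error from below. It does not cover non-radial penalties, or losses that depend on $\|x_i\|$. For $a\ge1/2$ and outliers violating (5), the lower bound remains valid, but we do not claim that (1) attains it.

## 4 General scale distributions

We now drop the power-law assumption. Let $\ell(t)=\mathbb E\min\{\sigma,t\}$, and consider the condition

$$
\lim_{t\to\infty}\frac{t\,\mathbb P(\sigma>t)}{\ell(t)}=0. \tag{7}
$$

This is the classical criterion for relative stability, meaning that $\sigma_1+\dots+\sigma_n$ obeys a weak law of large numbers under some deterministic normalisation [23, §8.8]. It holds when $\mathbb E\sigma<\infty$, and also for Cauchy covariates.

**Result 4.1 (Consistency criterion).** *Under Assumptions 2.1 and 2.2, fix the laws of $\sigma,\vartheta,\eta$.*

*(a) If (7) fails, there are $r>0$ and $\alpha_j\to\infty$ such that, at each $\alpha=\alpha_j$, w.h.p. every monotone solution has $\sin\angle(\beta,\beta_\star)>r$.*

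*(b) If (5) and (7) hold, then for every $r>0$ and all sufficiently large $\alpha$, the Huber estimator with a suitable deterministic $\lambda\ge0$ satisfies $d^{-1}\|\hat\beta-\beta_\star\|^2\le r^2$ w.h.p.*

The same mechanism operates at finite $\alpha$ for a mixture of two Gaussians, the simplest case of the covariate contamination model of [1].

**Result 4.2 (More data can hurt every convex loss).** *There are $c,C>0$, depending only on $K$, with the following property. Under Assumptions 2.1 and 2.2, let $\sigma=\bar\sigma$ with probability $\epsilon_{\rm c}>0$ and $\sigma=1$ otherwise. Suppose that*
$$\bar\sigma\ge \frac{C}{\epsilon_{\rm c}\sqrt\epsilon},\qquad C\le\alpha\le \frac c{\epsilon_{\rm c}} .$$
*Then w.h.p. every monotone solution satisfies*
$$\sin^2\angle(\beta,\beta_\star)\ge c\,\epsilon\,\epsilon_{\rm c}\,\alpha .$$
*If (5) holds, the Huber estimator with a suitable deterministic $\lambda\ge0$ has error at most $C(\alpha^{-1}+\epsilon\,\epsilon_{\rm c}\,\alpha)$ w.h.p.*

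Take non-shrinking outliers, fixed $\epsilon$ and small $\epsilon_{\rm c}$. The optimally tuned error is then $O(\sqrt{\epsilon_{\rm c}})$ at $\alpha=\epsilon_{\rm c}^{-1/2}$, and rises to at least a constant multiple of $\epsilon$ at $\alpha=c/\epsilon_{\rm c}$. By comparison, optimal ridge tuning makes the learning curve of least squares monotone in the isotropic Gaussian linear model [24].

Both results are proved in Appendix F.

# Appendix

## A Notation and standard tools

Set
$$g_i=\sqrt d\,z_i,\qquad u=\beta_\star/\sqrt d,\qquad b=\beta/\sqrt d,\qquad \zeta_i=g_i^\top u .$$
The matrix $G$ with rows $g_i^\top$ has independent standard Gaussian entries. The error is $\|b-u\|^2$, and the residuals are
$$e_i(b)=\sigma_ig_i^\top(\vartheta_iu-b)+\eta_i .$$

Let $P_v$ be the orthogonal projection onto $v^\perp$. Then
$$\|P_b-P_u\|_{\rm op}=\|P_bu\|=\sin\angle(b,u).$$
We write $\mathbb E[Y;A]=\mathbb E[Y\mathbf 1_A]$, and define
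$$\omega(t)=\min\{t^2,|t|\},\qquad W(r,s)=\alpha\,\mathbb E[\omega(r\sigma);\ \sigma\le s].$$

The pair $(x_i,y_i)$ has a density on $\mathbb R^{d+1}$. Hence, almost surely, for every $b$ at most $d+1$ residuals share the same value.

We use the following facts. The $\xi_i$ are independent uniform signs, and $\|\cdot\|_{L^p}$ is taken with $p\ge1$.

**(T1)** For $k\le d$, the singular values of a standard Gaussian $k\times d$ matrix lie within $\sqrt k+t$ of $\sqrt d$, with probability at least $1-2\exp(-t^2/2)$ [25, Theorem II.13].

**(T2)** For a fixed diagonal matrix $\Delta$,
$$\mathbb P\big(\|\Delta G\|_{\rm op}>\|\Delta\|_F+(\sqrt d+t)\|\Delta\|_{\rm op}\big)\le \exp(-t^2/2).$$
This is Chevet's inequality [26, Theorem 3.20] combined with Gaussian concentration.

**(T3)** The $L^p$ norm of $\sup_f|\sum_i(f(Y_i)-\mathbb Ef(Y_i))|$, for i.i.d. $Y_i$, is at most twice that of $\sup_f|\sum_i\xi_if(Y_i)|$ [27, Lemma 2.3.1]. If the $\varphi_i$ are 1-Lipschitz and vanish at zero, the $L^p$ norm of $\sup_{t\in T}|\sum_i\xi_i\varphi_i(t_i)|$ is at most twice that of $\sup_{t\in T}|\sum_i\xi_it_i|$ [26, Theorem 4.12].

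**(T4)** If a family $\mathcal A$ of subsets of $[n]$ has VC dimension at most $k$, where $k\ge1$, then for every $w\in\mathbb R^n$,
$$\mathbb E\sup_{A\in\mathcal A}\Big|\sum_{i\in A}\xi_iw_i\Big|\le C\sqrt k\,\|w\|,$$
with $C$ absolute [27, Corollary 2.2.8 and Theorem 2.6.4].

**(T5)** If $z>0$ and $\limsup_d\|Z_d\|_{L^p}\le z$ for every fixed $p$, then $|Z_d|\le2z$ w.h.p. Indeed, Markov's inequality bounds the limiting failure probability by $2^{-p}$ for every $p$.

## B A lower bound for arbitrary scale distributions

This appendix uses only Assumptions 2.1 and 2.2.

**Proposition B.1.** *For $\gamma\in[1,2)$ there is $c_0=c_0(K,\gamma)\in(0,1)$ with the following property. Let $r>0$, $0<s\le S$ and $\nu=\epsilon\alpha\,\mathbb P(\sigma>S)$. Suppose that*

$$\alpha\,\mathbb E\big[\min\{1,(1+\sigma)/s\}^\gamma\big]\le c_0, \tag{L1}$$
$$r^2\le c_0\nu, \tag{L2}$$
$$s+W(r,s)/r\le c_0\sqrt\nu\,S. \tag{L3}$$

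*Then w.h.p. every monotone solution satisfies $\sin\angle(b,u)>r$.*

Let $L=\{i:\sigma_i\le s\}$. We first bound the contribution of these samples, uniformly over bounded monotone scores.

**Lemma B.2.** *Suppose that $\alpha\mathbb E[\sigma^2;\sigma\le s]\le s^2$. Then w.h.p., for all $b\neq0$ with $\sin\angle(b,u)\le r$ and all $\phi\in[-1,1]^n$ ordered like $e(b)$,*
$$\Big\|P_b\sum_{i\in L}\sigma_i\phi_ig_i\Big\|\le C(K)\,d\,\big(s+W(r,s)/r\big).$$

*Proof.* Let $X$ have rows $X_i^\top$, where $X_i=\sigma_i\mathbf 1_{\{i\in L\}}g_i$. By (T2) and the law of large numbers for bounded variables, $\|X\|_{\rm op}\le3s\sqrt d$ w.h.p. The same bound holds in $L^p$ for each fixed $p$ and all large $d$. For $t\in\mathbb R$ define
$$H(b,t)=\sum_iX_i\mathbf 1_{\{e_i(b)>t\}} .$$

*Fluctuations.* The sets $\{i:e_i(b)>t\}$ are cut out by half-spaces of $\mathbb R^{d+1}$, so their VC dimension is at most $d+2$. Condition on the data and fix a unit vector $v$. By (T4), the variable
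$$\sup_{b,t}\Big|\sum_i\xi_i\,v^\top X_i\mathbf 1_{\{e_i(b)>t\}}\Big|$$
has mean at most $C\sqrt d\,\|X\|_{\rm op}$. By the bounded differences inequality, its deviations are sub-Gaussian at scale $C\|X\|_{\rm op}$.

Take a union bound over a $1/2$-net of the sphere with at most $5^d$ points. The supremum of the Euclidean norm of the symmetrised sum then has conditional $L^p$ norm at most $C(\sqrt d+\sqrt p)\|X\|_{\rm op}$. By (T3) and (T5), w.h.p.
$$\sup_{b,t}\|H(b,t)-\mathbb EH(b,t)\|\le Cds .$$

*Mean.* Let $v\perp b$ be a unit vector, so that $|v^\top u|\le r$. The survival function $\bar F$ of $\eta$ is $K$-Lipschitz. Gaussian integration by parts gives
$$\big|\mathbb E_g\big[v^\top g\;\bar F\big(t-\sigma g^\top(\vartheta u-b)\big)\big]\big|\le K\sigma\,|v^\top(\vartheta u-b)|\le K(K+1)\,r\sigma .$$
The left side is also at most one. Consequently,
$$\|P_b\,\mathbb EH(b,t)\|\le Cn\,\mathbb E[\sigma\min\{1,r\sigma\};\sigma\le s]\le Cd\,W(r,s)/r .$$

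*Monotone scores.* Write
$$\phi_i=-1+\int_{-1}^1\mathbf 1_{\{\phi_i>x\}}\,dx .$$
Let $A$ be either $[n]$ or a nonempty level set $\{i:\phi_i>x\}$, and put $t=\min_{i\in A}e_i(b)$. The ordering implies
$$\{i:e_i(b)>t\}\subseteq A\subseteq\{i:e_i(b)\ge t\}.$$
Thus $\sum_{i\in A}X_i$ differs from $H(b,t)$ by a sum of at most $d+1$ of the $X_i$. That sum has norm at most $\sqrt{d+1}\,\|X\|_{\rm op}\le Cds$. Combining the three bounds and integrating over $x$ proves the lemma. ∎

*Proof of Proposition B.1.* Constants $C$ depend only on $K$ and $\gamma$. We take $c_0$ small in terms of these constants.

Since $\alpha>1$, condition (L1) gives $s>1$. It also gives the hypothesis of Lemma B.2, and
$$\nu\le\alpha\mathbb P(\sigma>s)\le c_0.$$
By (L2) and (L3), it follows that $r\le c_0$ and $S\ge s/c_0$.

**Step 1. Restricted isometry.** Assign to sample $i$ the cost
$$p_i=\pi_i^{\gamma-2}\ge1,\qquad\text{where }\pi_i=\min\{1,(1+\sigma_i)/s\}.$$
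Call $I\subseteq[n]$ *cheap* if $\sum_{i\in I}p_i\le d/100$.

By (L1), w.h.p. $\sum_i\pi_i^\gamma\le2c_0d$. Also $\exp(-p_i)\le Cp_i^{-\gamma/(2-\gamma)}=C\pi_i^\gamma$. The number of cheap sets is therefore at most
$$\exp(d/100)\prod_i\big(1+\exp(-p_i)\big)\le\exp(d/100+Cc_0d)\le \exp(d/50).$$

Each cheap set has at most $d/100$ elements, and the family of cheap sets is independent of $G$. Apply (T1) with $t=\sqrt d/4$ to each submatrix $G_I$, and to its restriction to $u^\perp$. Since $1/50<1/32$, a union bound shows that w.h.p. every $w$ with cheap support satisfies

$$
\|P_uG^\top w\|\ge\tfrac12\sqrt d\,\|w\|,\qquad\|G^\top w\|\le2\sqrt d\,\|w\|. \tag{8}
$$

For $i\notin L$ we have $p_i=\pi_i=1$. So $L^c$ has cost at most $2c_0d$, and is cheap.

For $i\in L$ we have $1+\sigma_i\le2s\pi_i$, and hence $p_i(1+\sigma_i)^2\le4s^2\pi_i^\gamma$. It follows that $\max_{i\in L}p_i\sigma_i^2\le4s^2$, and that w.h.p.
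$$\sum_{i\in L}p_i(\sigma_i^2+\eta_i^2)\le Cds^2.$$
By (T2), the matrix with rows $\sqrt{p_i}\,\sigma_ig_i^\top$, $i\in L$, has operator norm at most $Cs\sqrt d$ w.h.p. Since $|\vartheta_i|\le K+1$, we obtain

$$
\sum_{i\in L}p_i\,e_i(b)^2\le Cds^2(1+\|b\|^2)\qquad\text{for all }b. \tag{9}
$$

Finally, among the samples with $\sigma_i>S$ and $|\eta_i|\le2\sqrt K$, consider four groups:

- inliers with $\zeta_i\ge1$;
- inliers with $\zeta_i\le-1$;
- outliers with $\operatorname{sign}(\vartheta_i-1)\zeta_i\ge1$;
- outliers with $\operatorname{sign}(\vartheta_i-1)\zeta_i\le-1$.

We have $\mathbb P(|\eta|\le2\sqrt K)\ge3/4$ and $\mathbb P(\zeta\ge1)>0.15$. So w.h.p. each group has at least $\nu d/10$ members.

The rest of the proof is deterministic, on the intersection of these events with that of Lemma B.2. Suppose that $b$ is a monotone solution with scores $\psi$, and that $\sin\angle(b,u)\le r$.

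**Step 2. Large residuals of both signs.** Write $b=mu+h$ with $h\perp u$, and set $\mu=\max\{1,|m|\}$. Then $\|b\|\le2\mu$ and $\|h\|\le2r\mu$.

If $|m-1|\ge1/(2K)$, then $|1-m|\ge\mu/(4K)$, and we use the two inlier groups. Otherwise, every outlier has $|\vartheta_i-m|\ge\mu/(4K)$, with $\vartheta_i-m$ of the same sign as $\vartheta_i-1$, and we use the two outlier groups. In either case, $(\vartheta_i-m)\zeta_i\ge\mu/(4K)$ on one group and $(\vartheta_i-m)\zeta_i\le-\mu/(4K)$ on the other.

By (8), $\|G_{L^c}\|_{\rm op}\le2\sqrt d$, so
$$\sum_{i\notin L}(g_i^\top h)^2\le16\,dr^2\mu^2.$$
At most $1024K^2r^2d$ of these indices have $|g_i^\top h|>\mu/(8K)$. By (L2), this number is at most $\nu d/20$.

Put $T=S\mu/(16K)$. Since $S\ge1/c_0$, we have $T>2\sqrt K$. Now use
$$e_i(b)=\sigma_i\big((\vartheta_i-m)\zeta_i-g_i^\top h\big)+\eta_i.$$
Among the samples with $\sigma_i>S$, at least $\nu d/20$ have $e_i(b)>T$, and at least $\nu d/20$ have $e_i(b)<-T$.

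**Step 3. Clipping the scores.** Let
$$\Psi=\max\{|\psi_i|:|e_i(b)|\le T\},$$
with $\Psi=0$ if the set is empty. Let $\bar\psi$ be $\psi$ clipped to $[-\Psi,\Psi]$. It is still ordered like the residuals. Define
$$w_i=\sigma_i\big(\psi_i-\bar\psi_i\mathbf 1_{\{i\in L\}}\big).$$

Suppose that $\Psi>0$. If the maximum is attained at a positive score, then $\psi_i\ge\Psi$ whenever $e_i(b)>T$. If it is attained at a negative score, then $\psi_i\le-\Psi$ whenever $e_i(b)<-T$. Step 2 therefore gives

$$
\|w\|\ge\Psi S\sqrt{\nu d/20}. \tag{10}
$$

This also holds when $\Psi=0$.

The support of $w$ is contained in $L^c\cup\{i\in L:|e_i(b)|>T\}$. By (9), its cost is at most
$$2c_0d+T^{-2}\sum_{i\in L}p_ie_i(b)^2\le2c_0d+Cd\,s^2/S^2\le d/100 .$$
So (8) applies to $w$. Since $\|P_b-P_u\|_{\rm op}\le r\le1/8$,

$$
\|P_bG^\top w\|\ge\tfrac14\sqrt d\,\|w\|. \tag{11}
$$

**Step 4. Contradiction.** Definition 2.4 gives
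$$P_bG^\top w=-P_b\sum_{i\in L}\sigma_i\bar\psi_ig_i.$$
Apply (11), Lemma B.2, (L3) and (10), in that order:
$$\tfrac14\sqrt d\,\|w\|\le C\Psi d\big(s+W(r,s)/r\big)\le Cc_0\Psi d\sqrt\nu\,S\le C'c_0\sqrt d\,\|w\|.$$
For small $c_0$ this forces $w=0$. Then (10) gives $\Psi=0$, so $\bar\psi=0$ and hence $\psi=0$. This contradicts Definition 2.4. ∎

## C An upper bound for the Huber loss

The samples of largest norm can dominate the objective at $b=u$. We therefore compare the estimator with a nearby point that interpolates those samples.

Fix $0<s\le S$ and $B\ge1$. Give each inlier the cutoff $t=s$, and each outlier the cutoff $t=S$. Call a sample *low* if $\sigma\le t$, *middle* if $t<\sigma\le Bt$, and *top* if $\sigma>Bt$.

In this appendix $\rho=\rho_\delta$, and $e=(\vartheta-1)\sigma\zeta+\eta$ is the residual at $u$. Given $r_0\ge0$, define

$$
\begin{aligned}
V^2&=\alpha\,\mathbb E[\sigma^2;\text{low}],\\
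\lambda_\star&=\alpha\,\mathbb E[\sigma\zeta\rho'(e);\text{low}],\\
U&=\alpha\,\mathbb E\big[1+\sigma(r_0+\mathbf 1_{\{\vartheta\ne1\}});\text{middle}\big].
\end{aligned}
$$

The function $f_\sigma(x)=\mathbb E_{\zeta,\eta}[\zeta\rho'(x\sigma\zeta+\eta)]$ is odd, Lipschitz and nondecreasing. Therefore
$$\lambda_\star=\alpha\,\mathbb E\Big[\sigma\int_0^\infty f_\sigma'(x)\big(\mathbb P(\vartheta>1+x)-\mathbb P(\vartheta<1-x)\big)dx;\ \sigma\le S\Big].$$
In particular, $\lambda_\star\ge0$ under (5), and $\lambda_\star=0$ if $\vartheta-1$ is symmetric.

**Proposition C.1.** *There is $C_1=C_1(K)$ with the following property. Suppose that Assumptions 2.1 and 2.2 hold, except that the outlier probability may be any number in $[0,\epsilon]$. Let $\lambda\ge0$ and $r\ge r_0$, and suppose that*

$$\alpha\,\mathbb P(\text{top})\le1/16, \tag{U1}$$
$$r_0^2\ge5K^2\alpha\,\mathbb E\big[\mathbf 1_{\{\vartheta\ne1\}}+\sigma^{-2};\text{top}\big], \tag{U2}$$
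$$W(r,s)>C_1\big(rV+r|\lambda-\lambda_\star|+W(r_0,s)+\epsilon W(r_0,S)+U\big). \tag{U3}$$

*Then w.h.p. the Huber estimator satisfies $\|\hat b-u\|\le r$.*

*Proof.* Constants depend only on $K$.

**Step 1. The comparison point.** Let $h_0$ be the minimum-norm solution of
$$g_i^\top h_0=e_i/\sigma_i\qquad\text{for all top samples }i,$$
with $h_0=0$ if there are none. The set of top samples is independent of $G$. By (U1) and (T1), the corresponding submatrix of $G$ has smallest singular value at least $\sqrt d/2$ w.h.p. Moreover,
$$\mathbb E[e^2/\sigma^2\mid\sigma,\vartheta]\le K^2\mathbf 1_{\{\vartheta\ne1\}}+K\sigma^{-2}.$$
The law of large numbers and (U2) give, w.h.p.,
$$\|h_0\|^2\le\frac4d\sum_{\text{top}}\frac{e_i^2}{\sigma_i^2}\le r_0^2 .$$

Define the convex function
$$F(h)=\frac1d\sum_{\text{low}}\big[\rho(e_i-\sigma_ig_i^\top h)-\rho(e_i)\big]+\lambda u^\top h+\frac\lambda2\|h\|^2 .$$
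The loss is nonnegative, and the top samples have zero loss at $u+h_0$. So $\hat h=\hat b-u$ satisfies
$$F(\hat h)\le F(h_0)+\frac1d\sum_{\text{middle}}\rho(e_i-\sigma_ig_i^\top h_0).$$

Condition on all $(\sigma_i,\vartheta_i)$ and on the top samples, and suppose that $\|h_0\|\le r_0$. The middle terms are then independent. Their variances are bounded uniformly in $d$, and their means are at most
$$\delta\big(\sqrt K+K\sigma_i\mathbf 1_{\{\vartheta_i\ne1\}}+\sigma_ir_0\big).$$
Hence

$$
F(\hat h)\le F(h_0)+CU+o_{\mathbb P}(1). \tag{12}
$$

**Step 2. The mean of $F$.** Let
$$\mathcal B(e,x)=\rho(e-x)-\rho(e)+\rho'(e)x.$$
We have $0\le\mathcal B(e,x)\le2\delta\,\omega(x)$. If $|e|\le\delta/2$, comparing second derivatives in $x$ gives
$$\mathcal B(e,x)\ge\rho_{\delta/2}(x)\ge\omega(x)/2.$$

The residual $e$ depends on $g$ only through $\zeta$. Thus, uniformly on $\|h\|\le r$,
$$\mathbb EF(h)=(\lambda-\lambda_\star)u^\top h+\frac\lambda2\|h\|^2+\alpha\,\mathbb E[\mathcal B(e,\sigma g^\top h);\text{low}]+o(1).$$
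The third term is at least $cW(\|h\|,s)$. To see this, keep only the inliers with $|\eta|\le\delta/2$ and $|g^\top h|\ge\|h\|$. The same term is at most $C\big(W(\|h\|,s)+\epsilon W(\|h\|,S)\big)$, because $\omega(xy)\le\omega(x)\max\{|y|,y^2\}$.

**Step 3. Fluctuations.** The loss is $\delta$-Lipschitz, so (T3) gives
$$\Big\|\sup_{\|h\|\le r}|F(h)-\mathbb EF(h)|\Big\|_{L^p}\le\frac{4\delta r}{d}\,\Big\|\,\Big\|\sum_{\text{low}}\xi_i\sigma_ig_i\Big\|\,\Big\|_{L^p}.$$
Given the $\sigma_i$ and $\vartheta_i$, the last sum is Gaussian with covariance $(\sum_{\text{low}}\sigma_i^2)I_d$. For fixed $p$, the right side therefore tends to $4\delta rV$. By (T5), the supremum is at most $8\delta rV$ w.h.p.

**Step 4. Conclusion.** On the sphere $\|h\|=r$, the quadratic ridge term is at least its value at $h_0$. Steps 2 and 3 show that w.h.p., everywhere on this sphere,
$$F(h)-F(h_0)\ge cW(r,s)-C\big(W(r_0,s)+\epsilon W(r_0,S)+rV\big)-2r|\lambda-\lambda_\star|-o(1).$$
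If $C_1$ is large, (U3) makes this exceed the term $CU$ in (12) by a fixed positive amount.

If $\|\hat h\|>r$, the segment from $h_0$ to $\hat h$ meets the sphere. By convexity, $F$ is at most $\max\{F(h_0),F(\hat h)\}$ at the meeting point. This contradicts (12). ∎

## D Power-law tails

### D.1 Preliminary estimates

Constants in this appendix depend only on $a$ and $K$. Define
$$J(y)=\int_0^1\min\{1,yx\}\,x^{-2a}\,dx .$$
This function is increasing and concave, with $J(0)=0$ and $J(1)\ge1/2$. For $y\ge1$,
$$J(y)\asymp\begin{cases}1,&a<1/2,\\ 1+\ln y,&a=1/2,\\ y^{2a-1},&a>1/2.\end{cases}$$

We have
$$W(r,t)=\alpha\int_0^t\partial_x\big[\omega(rx)\big]\,\mathbb P(x<\sigma\le t)\,dx.$$
The derivative lies between $r\min\{1,rx\}$ and twice that value. Since $\mathbb P(\sigma>x)\le Kx^{-2a}$ for all $x>0$,

$$
W(r,t)\le2K\alpha r\int_0^t\min\{1,rx\}x^{-2a}dx=2K\alpha r\,t^{1-2a}J(rt). \tag{13}
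$$

For the reverse inequality, let $k_1=(2K^2)^{1/(2a)}$. For $1\le x\le t/k_1$, Assumption 2.3 gives
$$\mathbb P(x<\sigma\le t)\ge x^{-2a}/(2K).$$
If $r\le1$ or $a<1/2$, the integral of $\min\{1,rx\}x^{-2a}$ over $[0,1]$ is at most a constant times its integral over $[1,2]$. Using also $J(y/k_1)\ge J(y)/k_1$, we obtain

$$
W(r,t)\ge c\,\alpha r\,t^{1-2a}J(rt)\qquad\text{if }t\ge2k_1,\text{ and }r\le1\text{ or }a<1/2. \tag{14}
$$

Now let $\alpha^{1-1/a}\le\epsilon\le1/3$, and set
$$q=\alpha^{1/(2a)},\qquad r_\star=\sqrt{R(\alpha,\epsilon)},\qquad D=(\epsilon/r_\star^2)^{1/(2a)},\qquad J_\star=J(r_\star q).$$
Substituting (3) gives

$$
r_\star q\ge1,\qquad D\ge1,\qquad \epsilon D^{-2a}=r_\star^2,\qquad r_\star D\asymp J_\star. \tag{15}
$$

For the last relation, note that $r_\star D$ equals $1$, $1+\ln(\epsilon\alpha)$ and $(r_\star q)^{2a-1}$ in the three respective cases. In the middle case $r_\star q=\epsilon\alpha/(1+\ln(\epsilon\alpha))$, so $1+\ln(r_\star q)\asymp1+\ln(\epsilon\alpha)$.

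### D.2 Proof of Result 2.5

Apply Proposition B.1 with $\gamma=1+a$ and
$$s=Aq,\qquad S=\Gamma qD,\qquad r^2=c_0K^{-1}\Gamma^{-2a}r_\star^2,$$
where $\Gamma\ge A\ge1$ are constants to be chosen.

Since $\gamma>2a$ and $\mathbb P(1+\sigma>t)\le Ct^{-2a}$, the left side of (L1) is at most $C\alpha s^{-2a}=CA^{-2a}$. Fix $A$ so that (L1) holds.

The lower tail bound and (15) give $\nu\ge K^{-1}\Gamma^{-2a}r_\star^2$. This proves (L2), and also
$$\sqrt\nu\,S\ge K^{-1/2}\Gamma^{1-a}q\,r_\star D\ge c\,\Gamma^{1-a}qJ_\star .$$
On the other hand, $r\le r_\star$. So (13) and the concavity of $J$ give
$$s+W(r,s)/r\le CqJ_\star,$$
with $C$ independent of $\Gamma$. Since $a<1$, condition (L3) holds for a sufficiently large constant $\Gamma$. Proposition B.1 now yields (4). ∎

### D.3 Proof of Result 2.6

Apply Proposition C.1 with
$$s=q/A,\qquad S=sD,\qquad B=A(16K)^{1/(2a)},\qquad r_0=Kr_\star,\qquad r=\Gamma r_\star .$$
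We choose $A\ge1$ first, then $\Gamma\ge\max\{A,K\}$ and $\epsilon_0$, and finally $\alpha_0$.

The last choice ensures that $s\ge2k_1$ and, if $a\ge1/2$, that $r\le1$. This is possible because for $a\ge1/2$ we have $r_\star\to0$ as $\alpha\to\infty$, uniformly in the admissible $\epsilon$. Thus (14) is available.

**The top samples.** The choice of $B$ gives (U1). By (15), it also gives
$$\alpha\mathbb P(\text{top},\vartheta\ne1)\le r_\star^2/16,\qquad \alpha\mathbb E[\sigma^{-2};\text{top}]\le q^{-2}/16\le r_\star^2/16 .$$
Hence (U2) holds.

**The fluctuation term.** By (14) and (15),

$$
W(r,s)\ge c\,A^{2a-1}\,rqJ_\star, \tag{16}
$$

and
$$V^2\le C\alpha s^{2-2a}\big(1+\epsilon D^{2-2a}\big)\le CA^{2a-2}q^2J_\star^2 .$$
These constants do not depend on $A$ or $\Gamma$, so $rV/W(r,s)\le CA^{-a}$. Fix $A$ such that $C_1rV\le W(r,s)/4$. From now on constants may depend on $A$, but not on $\Gamma$.

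**The comparison point.** By (15), $\epsilon D^{1-a}=\sqrt\epsilon\,r_\star D\le C\sqrt\epsilon\,J_\star$. Therefore
$$\epsilon\alpha\int_s^Sx^{-2a}dx\le Cq\,\epsilon\int_1^Dx^{-a}dx\le CqJ_\star .$$
Splitting the integral in (13) at $s$ gives
$$W(r_0,s)+\epsilon W(r_0,S)\le Cr_\star qJ_\star .$$
For the middle samples,

$$
\begin{aligned}
U&\le\alpha\mathbb P(\sigma>s)(1+Bsr_0)+\epsilon\alpha\mathbb P(\sigma>S)\big(1+BS(1+r_0)\big)\\
&\le C(1+qr_\star+r_\star^2qD)\le Cr_\star qJ_\star .
\end{aligned}
$$

Since $r=\Gamma r_\star$, (16) shows that for a large constant $\Gamma$,
$$C_1\big(W(r_0,s)+\epsilon W(r_0,S)+U\big)\le W(r,s)/4 .$$

**The bias.** In case (a), take $\lambda=\lambda_\star\ge0$, so the remaining term in (U3) vanishes. In case (b), take $\lambda=0$. Since $a<1/2$,
$$|\lambda_\star|\le\delta\epsilon\alpha\,\mathbb E[\sigma;\sigma\le S]\le Cq\,\epsilon D^{1-2a}\le C\sqrt\epsilon\,qJ_\star .$$
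For small $\epsilon_0$ this gives $C_1r|\lambda_\star|\le W(r,s)/4$.

In both cases (U3) holds, so $\|\hat b-u\|^2\le\Gamma^2R$ w.h.p. We used $\epsilon$ only as an upper bound on the outlier probability, which proves the last assertion. ∎

## E Proof of Result 2.7

The vectors $v_i=\sqrt d\,x_i/\|x_i\|$ are uniform on the sphere of radius $\sqrt d$, and are independent of the norms. Conditionally on the norms, the triples $(v_i,\vartheta_i,\eta_i)$, $i\in\mathcal I$, are therefore i.i.d. with their original law.

Let $\chi_i=1$ for inliers and $\chi_i=-1$ for outliers, and put $h=\tilde\beta/\sqrt d-u$. Compare the objective (6) at $\tilde\beta$ and at $\beta_\star$. The triangle inequality gives

$$
\sum_{i\in\mathcal I}\chi_i|v_i^\top h|\le2\sum_{i\in\mathcal I}\frac{|\eta_i|}{\|x_i\|}. \tag{17}
$$

For a fixed unit vector $h'$ and large $d$,
$$\mathbb E\,\chi_i|v_i^\top h'|=(1-2\epsilon)\big(\sqrt{2/\pi}+o(1)\big)\ge1/4 .$$
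The $v_i$ are sub-Gaussian with an absolute constant. So, for $p\le d$, the Euclidean norm of $\sum_{i\in\mathcal I}\xi_iv_i$ is at most $C\sqrt{kd}$ in $L^p$. By (T3) and (T5), w.h.p. every $h'\in\mathbb R^d$ satisfies
$$\sum_{i\in\mathcal I}\chi_i|v_i^\top h'|\ge\big(k/4-C\sqrt{kd}\big)\|h'\|\ge\frac k5\|h'\|,$$
provided $k_0$ is a sufficiently large absolute constant.

Let $t=(\alpha/(2Kk_0))^{1/(2a)}$, which is at least one for $\alpha\ge\alpha_0$. Then $\alpha\mathbb P(\sigma>t)\ge2k_0$. Since $\|z_i\|\to1$ in probability, w.h.p. at least $k$ samples have $\|x_i\|>t/2$. Also $\sum_{i\in\mathcal I}|\eta_i|\le2\sqrt K\,k$ w.h.p.

Substituting in (17) gives $\|h\|\le40\sqrt K/t$, as required. ∎

## F Proofs for general scale distributions

### F.1 Proof of Result 4.1

**Part (a).** If (7) fails, there are $N<\infty$ and $t_j\to\infty$ such that
$$1+\ell(t_j)\le Nt_j\,\mathbb P(\sigma>t_j).$$
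Here we used $\ell(t)\ge\ell(1)>0$ for $t\ge1$ to absorb the term $1$.

For a small $\kappa\in(0,1)$, apply Proposition B.1 with
$$\gamma=1,\qquad\alpha_j=\frac{\kappa}{\mathbb P(\sigma>t_j)},\qquad S=t_j,\qquad s=\kappa^{3/4}S,\qquad r^2=c_0\epsilon\kappa .$$
Then $\alpha_j\to\infty$, and we discard the terms with $\alpha_j\le1$. Since $\nu=\epsilon\kappa$, condition (L2) holds.

The left side of (L1) is at most $\alpha_j(1+\ell(S))/s\le N\kappa^{1/4}$. The left side of (L3) is at most
$$s+\alpha_j\ell(S)\le(\kappa^{3/4}+N\kappa)S,$$
while its right side is $c_0\sqrt{\epsilon\kappa}\,S$. Both conditions hold for a sufficiently small $\kappa$ that does not depend on $j$.

**Part (b).** The function $\ell(t)/t$ is continuous and decreases from one to zero. Choose $s$ with $\alpha\ell(s)=s$. Then $s\to\infty$ as $\alpha\to\infty$, and all limits below refer to $\alpha\to\infty$.

Apply Proposition C.1 with $S=s$, $B=1$ and $\lambda=\lambda_\star$, so that $U=0$. By (7),
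$$\alpha\mathbb P(\sigma>s)=s\,\mathbb P(\sigma>s)/\ell(s)\to0.$$
Thus (U1) holds for large $\alpha$, and (U2) holds with some $r_0\to0$. Consequently
$$W(r_0,s)\le r_0\alpha\ell(s)=o(s).$$
Condition (7) and the monotonicity of $\ell$ also give
$$V^2\le2\alpha\int_0^st\,\mathbb P(\sigma>t)\,dt=o\big(\alpha s\ell(s)\big)=o(s^2).$$
So the right side of (U3) is $o(s)$ for fixed $r$.

For the left side, let $t_0=\ell(1)/2$. For $s\ge1$,
$$\mathbb E[\sigma;t_0<\sigma\le s]\ge\ell(s)-s\mathbb P(\sigma>s)-t_0\ge\big(\tfrac12-o(1)\big)\ell(s).$$
Therefore $W(r,s)\ge\min\{r,r^2t_0\}(\tfrac12-o(1))s$, and (U3) holds for all large $\alpha$. ∎

### F.2 Proof of Result 4.2

**Lower bound.** Apply Proposition B.1 with
$$\gamma=1,\qquad s=4\alpha/c_0,\qquad S=\bar\sigma/2,\qquad r^2=c_0\nu .$$
For suitable $c$ and $C$, the hypotheses give $1\le s\le S$, so $\nu=\epsilon\epsilon_{\rm c}\alpha$. The left side of (L1) is at most $\alpha(2/s+\epsilon_{\rm c})\le c_0$.

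Since $W(r,s)/r\le\alpha$, condition (L3) holds once
$$\bar\sigma\ge10c_0^{-2}\sqrt{\alpha/(\epsilon\epsilon_{\rm c})}.$$
This follows from $\alpha\le1/\epsilon_{\rm c}$ and the assumption on $\bar\sigma$.

**Upper bound.** Apply Proposition C.1 with $s=S=B=1$ and $\lambda=\lambda_\star$. The top samples are those with $\sigma=\bar\sigma$. Thus (U1) holds when $c\le1/16$. Since $\bar\sigma^{-2}\le\epsilon$, condition (U2) holds with $r_0^2=10K^2\epsilon\epsilon_{\rm c}\alpha$.

We have $U=0$, $V\le\sqrt\alpha$ and $W(r_0,1)\le\alpha r_0^2$. Also $W(r,1)\ge\alpha r^2/2$ for $r\le1$. Hence (U3) holds for
$$r=C'(r_0+\alpha^{-1/2})$$
with $C'=C'(K)$ large. The hypotheses ensure $r\le1$ once $c$ is small and $C$ is large. ∎
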